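\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\pinv}[1]{{#1}^{\text{-P}}}
\newcommand{\uinv}[1]{{#1}^{\text{-U}}}
\newcommand{\oinv}[1]{{#1}^{\text{-O}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Unit-Consistent Generalized Inverses with\\ Conditioning Guarantees of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uhlmann's unit-consistent (UC) generalized inverse transforms correctly under every nonsingular diagonal scaling, but it can be arbitrarily worse conditioned than necessary. For real and complex matrices, with conditioning measured by Bauer's optimally scaled condition number, a UC inverse is derived that is exactly optimal among all generalized inverses of a full-rank matrix. In rank $r$ it is within a factor $(1+\epsilon)\sqrt r$ of optimal, for any fixed $\epsilon>0$, and no rank-preserving inverse can improve the order of this factor. A bounded factor is compatible with permutation consistency exactly when the rank is full or at most two. For rational matrices, an optimal UC inverse can be computed in polynomial time in full rank, while in unrestricted rank even an exponential approximation factor is NP-hard to achieve.
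\end{abstract}

\section{Introduction}

A module that solves an overdetermined or underdetermined linear system should give the same physical answer whatever units are attached to its variables. It should also tolerate small relative errors in its model matrix. The first requirement is met by the main theorem of Uhlmann~\cite{uhl16,uhl18}, which assigns to every matrix $A$ a generalized inverse $\uinv A$ satisfying, for all nonsingular diagonal $D$ and $E$,
\begin{equation}\label{uc}
A\uinv AA=A,\qquad \uinv AA\uinv A=\uinv A,\qquad
\uinv{(DAE)}=E^{-1}\uinv AD^{-1},\qquad \rank\uinv A=\rank A .
\end{equation}
That theorem does not address the second requirement. Section~\ref{cond} exhibits $6\times3$ matrices that have a perfectly conditioned left inverse, but for which $\uinv A$ is arbitrarily badly conditioned in every system of units.

This paper adds a conditioning guarantee to Eq.(\ref{uc}) and determines how strong such a guarantee can be. The condition number assigned to a matrix $A$ and an inverse $X$ is the spectral radius of $|X||A|$, which does not depend on units. The \emph{loss} of $X$ is the ratio of this number to its infimum over all solutions of $AXA=A$. For nonzero real or complex $m\times n$ matrices of rank $r$, the results are the following.
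\begin{enumerate}
\item For every $\epsilon>0$ there is an inverse satisfying Eq.(\ref{uc}) whose loss is $1$ when $r=\min(m,n)$ and at most $(1+\epsilon)\sqrt r$ in general. On each matrix it is within a factor $1+\epsilon$ of the best value that any inverse satisfying Eq.(\ref{uc}) can achieve (Theorem~\ref{main}).
\item In every rank there is a matrix all of whose rank-preserving generalized inverses have loss at least $c\sqrt r$, where $c>0$ is an absolute constant (Theorem~\ref{lower}).
\item An inverse that satisfies Eq.(\ref{uc}) and is also consistent with permutations can have bounded loss if and only if $r\le2$ or $r=\min(m,n)$ (Theorem~\ref{perm}).
\item On rational matrices, Eq.(\ref{uc}) can be met in polynomial time with loss $1$ in full rank, and with loss at most $r^2$ for each fixed $r$. If $\mathrm P\ne\mathrm{NP}$ then no polynomial-time method has a loss bound of the form $2^{(m+n)^k}$ in unrestricted rank (Theorems~\ref{alg} and~\ref{hard}).
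\end{enumerate}

Section~\ref{cond} defines the condition number and reviews earlier work. Section~\ref{left} constructs optimal left and right inverses, and Section~\ref{full} makes them unit consistent. Section~\ref{general} treats arbitrary rank. Permutation consistency and computational cost are the subjects of Sections~\ref{permsec} and~\ref{cost}, and Section~\ref{disc} discusses what remains open.

\section{Conditioning of Generalized Matrix Inverses}\label{cond}

Matrices have entries in $\K=\mathbb R$ or $\mathbb C$. (The quaternion case, which~\cite{uhl16} also admits, is not treated here.) Absolute values and inequalities are elementwise, $\one$ is a vector of ones, $\rho$ is the spectral radius, and $\pinv A$ is the Moore-Penrose inverse. The norms $\norm\cdot_\infty$ and $\norm\cdot_2$ of a matrix are operator norms, $\norm\cdot_F$ is the Frobenius norm, and $\norm X_\Sigma=\sum|x_{ji}|$. A \emph{monomial} matrix is the product of a permutation and a nonsingular diagonal.

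Some standard facts about a square matrix $M\ge0$ will be used freely. Its spectral radius does not increase when entries are decreased or a principal submatrix is taken. If $Mu\ge\alpha u$ for some nonzero $u\ge0$ then $\rho(M)\ge\alpha$, and if $Mu<\alpha u$ for some $u>0$ then $\rho(M)<\alpha$.

\begin{definition}
A matrix $X$ is an \emph{inner inverse} of $A$ if $AXA=A$. It is \emph{reflexive} if in addition $XAX=X$ or, equivalently, $\rank X=\rank A$. A \emph{UC inverse} is any rule $A\mapsto A^-$ with the four properties of Eq.(\ref{uc}). It is \emph{permutation consistent} if $(PAQ)^-=Q^TA^-P^T$ for all permutations $P$ and $Q$.
\end{definition}

\begin{definition}
For $A\ne0$ and an inner inverse $X$, let
\begin{equation}
\beta(A,X)\doteq\rho(|X||A|),\qquad \beta(A)\doteq\inf_{AXA=A}\beta(A,X).
\end{equation}
The \emph{loss} of $X$ is $\beta(A,X)/\beta(A)$.
\end{definition}

Since $XA$ is a nonzero idempotent, $\beta(A)\ge1$. The next lemma, which goes back to Bauer~\cite{bauer}, identifies $\beta(A,X)$ as the condition number in the most favorable units.

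\begin{lemma}\label{bauer}
For monomial $M$ and $N$, $\beta(MAN,N^{-1}XM^{-1})=\beta(A,X)$. Moreover, with infima over positive diagonals,
\begin{equation}
\inf_{D,E}\norm{DAE}_2\norm{E^{-1}XD^{-1}}_2\;\le\;\beta(A,X)\;=\;\inf_{D,E}\norm{DAE}_\infty\norm{E^{-1}XD^{-1}}_\infty .
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because $|N^{-1}XM^{-1}||MAN|=|N|^{-1}|X||A||N|$. It implies that $\beta(A,X)$ is at most the infimum on the right. Now let $W=\left[\begin{smallmatrix}0&|A|\\|X|&0\end{smallmatrix}\right]$, so that $\rho(W)^2=\beta(A,X)$. For $t>\rho(W)$ the vectors $w=(tI-W)^{-1}\one$ and $w'=(tI-W^T)^{-1}\one$ are positive, with $Ww\le tw$ and $W^Tw'\le tw'$. Taking $T=\diag(w_i)$ gives $\norm{T^{-1}WT}_\infty\le t$. Taking $T=\diag(\sqrt{w_i/w_i'})$ gives $\norm{T^{-1}WT}_2\le t$, by Schur's test with the vector $(\sqrt{w_iw_i'})$. In each case write $T=\diag(D^{-1},E)$ and let $t\downarrow\rho(W)$.
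\end{proof}

The number $\beta$ also measures tolerance to model error. If $XA=I$ and $|\tilde A-A|\le\eta|A|$, then $|I-X\tilde A|\le\eta|X||A|$. The correction loop $x\leftarrow x+X(b-\tilde Ax)$ therefore converges whenever $\eta<1/\beta(A,X)$.

For a nonsingular matrix there is only one inverse, and $\beta$ is well understood. Rump~\cite{rump} proved that $1/\beta(A)$ is within a factor $O(n)$ of the elementwise relative distance to singularity, and Zhang~\cite{zhang} recently obtained the sharp factor $n$ for real matrices. For rectangular matrices, the same spectral radius formed with $\pinv A$ gives a standard test for full rank in interval analysis~\cite{horacek}. Generalized inverses that minimize a fixed norm are studied in~\cite{dokmanic,fampa}, but such norms depend on the units. The work that followed Uhlmann's theorem has developed applications~\cite{robot,rga} and mixed consistency requirements~\cite{triple}. No earlier UC inverse with a bound on its loss appears to be known.

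The construction in~\cite{uhl16} rests on the following scaling result. Call a matrix \emph{balanced} if, in each row and each column, the magnitudes of the nonzero entries have product $1$.

\begin{theorem}[Rothblum and Zenios~\cite{rz}; see {\cite[Section V]{uhl16}}]\label{rz}
For every $A$ there are positive diagonals $D$ and $E$ such that $S=DAE$ is balanced. The matrix $S$ is unique.
\end{theorem}

Uhlmann's inverse is $\uinv A=E\pinv SD$. As a concrete example of its loss, take $k>0$, $c=1/(k^2+k)$, and
\begin{equation}\label{example}
A=\begin{bmatrix}I_3\\H\end{bmatrix},\qquad
H=\begin{bmatrix}k+1&k&c\\k&k+1&c\\c&c&c^{-2}\end{bmatrix}.
\end{equation}
The left inverse $[\,I_3~~0\,]$ shows that $\beta(A)=1$. The matrix $A$ is balanced, so $\uinv A=\pinv A=(I+H^2)^{-1}[\,I~~H\,]$. Put $Y=(I+H^2)^{-1}H$ and $z=(1,-1,0)^T$. Then $Hz=z$ and $Yz=z/2$, whence
\begin{equation}
|\uinv A||A||z|\;\ge\;|Y||H||z|\;\ge\;(2k+1)|Y||z|\;\ge\;(k+\tfrac12)|z| .
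\end{equation}
Both inverses thus have loss at least $k+\frac12$.

Two familiar block constructions will be needed.

\begin{lemma}\label{block}
(a) Let $A$ have rank $r$ and let $A_{\cI\cJ}$ be a nonsingular $r\times r$ submatrix. The \emph{block inverse} $X$, which has $A_{\cI\cJ}^{-1}$ in rows $\cJ$ and columns $\cI$ and is zero elsewhere, is a reflexive inverse with $\beta(A,X)=\beta(A_{\cI\cJ})$. This value is $1$ if the rows and columns of $A_{\cI\cJ}$ can be permuted to make it triangular.

(b) If $A=\left[\begin{smallmatrix}I_p&C\\B&BC+T\end{smallmatrix}\right]$ then $\rank A=p+\rank T$, and the lower right block $X_{22}$ of any inner inverse satisfies $TX_{22}T=T$.
\end{lemma}

\begin{proof}
(a) The rank assumption gives $A=A_{:\cJ}A_{\cI\cJ}^{-1}A_{\cI:}=AXA$, and $X$ has rank $r$. The rows of $|X||A|$ outside $\cJ$ vanish, and its principal block on $\cJ$ is $|A_{\cI\cJ}^{-1}||A_{\cI\cJ}|$. For triangular $A_{\cI\cJ}$ this block is triangular with unit diagonal.

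(b) Write $A=L\diag(I,T)R$ with $L=\left[\begin{smallmatrix}I&0\\B&I\end{smallmatrix}\right]$ and $R=\left[\begin{smallmatrix}I&C\\0&I\end{smallmatrix}\right]$. Then $RXL$ is an inner inverse of $\diag(I,T)$ whose lower right block is $X_{22}$.
\end{proof}

\section{Optimal Left and Right Inverses}\label{left}

Until Theorem~\ref{psi}, $A$ has full column rank $n$. Its inner inverses are then its left inverses, and all of them are reflexive. The rows of a left inverse can be chosen independently, so minimizing $\beta(A,X)$ is an instance of minimizing the spectral radius over a product family. The row-by-row approach to such problems is known~\cite{nesterov,protasov,akian}. What is needed here in addition is a minimizer that respects every symmetry of $A$, although the feasible set may be unbounded and the objective is not convex.

\begin{definition}
A left inverse $X$ is \emph{minimal} if every left inverse $X'$ with $|X'|\le|X|$ has $|X'|=|X|$.
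\end{definition}

\begin{lemma}\label{minimal}
For every left inverse $X$ there is a minimal one $X'$ with $|X'|\le|X|$. The minimal left inverses form a bounded set.
\end{lemma}

\begin{proof}
For the first claim, minimize $\norm{X'}_F$ over the compact set of left inverses with $|X'|\le|X|$. For the second, suppose that $X_k$ are minimal and $\norm{X_k}_F\to\infty$. Along a subsequence $X_k/\norm{X_k}_F$ tends to some $H\ne0$, and $HA=0$. For large $k$, $\re(\overline{h_{ji}}\,(X_k)_{ji})>0$ wherever $h_{ji}\ne0$. For small $t>0$ the left inverse $X_k-tH$ then has strictly smaller magnitudes in those positions and is unchanged elsewhere, which is a contradiction.
\end{proof}

For a vector $u\ge0$, define $\Phi(u)$ by minimizing over row vectors $y$:
\begin{equation}\label{phi}
\Phi(u)_j\doteq\min\{\,|y||A|u\;:\;yA=e_j^T\,\},\qquad j=1,\dots,n .
\end{equation}
The minima are attained by Lemma~\ref{minimal}. Thus $\Phi(u)\le|X||A|u$ for every left inverse $X$, with equality in all coordinates for at least one $X$. The map $\Phi$ is order preserving.

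\begin{lemma}\label{resolvent}
For $\lambda>0$, the set $\cU_\lambda=\{u\ge0:\lambda u\le\Phi(u)+\one\}$ is bounded if and only if $\lambda>\beta(A)$. In that case it has a greatest element $u_\lambda$, and every left inverse with
\begin{equation}\label{greedy}
|X||A|u_\lambda\le\Phi(u_\lambda)
\end{equation}
satisfies $\beta(A,X)<\lambda$.
\end{lemma}

\begin{proof}
If $\lambda>\beta(A)$, choose $X$ such that $M=|X||A|$ has $\rho(M)<\lambda$. Every $u\in\cU_\lambda$ satisfies $(\lambda I-M)u\le\one$, and so $u\le(\lambda I-M)^{-1}\one$.

Conversely, suppose that $\cU_\lambda$, which contains $0$, is bounded. Let $u_\lambda$ be its coordinatewise supremum. Monotonicity of $\Phi$ gives $u_\lambda\in\cU_\lambda$. It also shows that $u'=(\Phi(u_\lambda)+\one)/\lambda\ge u_\lambda$ belongs to $\cU_\lambda$, so $u'=u_\lambda$. Hence $u_\lambda>0$ and $\Phi(u_\lambda)<\lambda u_\lambda$. Any $X$ satisfying Eq.(\ref{greedy}) therefore has $\beta(A,X)<\lambda$, and such an $X$ exists.
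\end{proof}

\begin{theorem}\label{psi}
There is a rule $\Psi$ assigning to every full-rank matrix $A$ a reflexive inverse with $\beta(A,\Psi(A))=\beta(A)$ and
\begin{equation}\label{unitary}
\Psi(UAV)=V^*\Psi(A)U^*\qquad\text{for all unitary monomial $U$ and $V$.}
\end{equation}
\end{theorem}

\begin{proof}
Let $A$ have full column rank. For $\lambda>\beta(A)$, the left inverses satisfying Eq.(\ref{greedy}) form a nonempty closed convex set. Let $X_\lambda$ be its unique element of least Frobenius norm. It is minimal, because decreasing magnitudes preserves Eq.(\ref{greedy}). By Lemma~\ref{minimal}, $X_\lambda$ is bounded in $\lambda$.

For fixed $A$, each of $\Phi$, $u_\lambda$ and $X_\lambda$ is defined by a first-order formula over the reals. By the Tarski-Seidenberg theorem, the real and imaginary parts of $X_\lambda$ are semialgebraic functions of $\lambda$. A bounded semialgebraic function of one variable has one-sided limits~\cite[Chapter 2]{bcr}, so one may define
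\begin{equation}
\Psi(A)\doteq\lim_{\lambda\downarrow\beta(A)}X_\lambda .
\end{equation}
This is a left inverse. Lemma~\ref{resolvent} and continuity of $\rho$ give $\beta(A,\Psi(A))=\beta(A)$.

The map $X\mapsto V^*XU^*$ is a bijection from the left inverses of $A$ to those of $UAV$. It preserves the Frobenius norm and replaces $|X||A|$ by $P^T|X||A|P$, where $P=|V|$ is a permutation. Since $P^T\one=\one$, it replaces $u_\lambda$ by $P^Tu_\lambda$ and $X_\lambda$ by $V^*X_\lambda U^*$. This proves Eq.(\ref{unitary}).

For full row rank take $\Psi(A)=\Psi(A^T)^T$, noting that $\beta(A^T,X^T)=\rho(|A||X|)=\beta(A,X)$.
\end{proof}

\section{Optimal UC Inverse for Full-Rank Matrices}\label{full}

Uhlmann remarked in~\cite[Appendix B]{uhl16} that the Moore-Penrose inverse in his formula may be replaced by one that is consistent only with unitary diagonals. This section applies that idea to $\Psi$. Some care is required because the diagonals in Theorem~\ref{rz} are not unique.

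\begin{definition}
The \emph{graph} of $A$ has the rows and columns as vertices, with an edge $ij$ whenever $a_{ij}\ne0$. An $n\times m$ matrix $X$ \emph{respects components} if $x_{ji}=0$ whenever row $i$ and column $j$ lie in different connected components.
\end{definition}

\begin{lemma}\label{components}
(a) If $X$ respects components then $E^{-1}XD^{-1}=X$ for all nonsingular diagonals with $DAE=A$. Conversely, if this holds for all such diagonals with entries $\pm1$, then $X$ respects components.

(b) If $X$ is an inner inverse, then zeroing the entries that join different components leaves an inner inverse and does not increase $\beta(A,X)$.
\end{lemma}

\begin{proof}
The equation $DAE=A$ says that $d_ie_j=1$ on every edge. Equivalently, each component has a nonzero constant $c$ such that $d_i=c$ on its rows and $e_j=1/c$ on its columns. The entry $x_{ji}$ is then multiplied by the ratio of the constants of $j$ and $i$, which proves (a). After permutation, $A$ is a direct sum of blocks $A_k$, one per component, and $AXA=A$ implies $A_kX_{kk}A_k=A_k$. Together with monotonicity of $\rho$ this proves (b).
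\end{proof}

\begin{lemma}\label{transfer}
Let $\Psi$ be any rule that assigns reflexive inverses to the balanced matrices of a given size and rank and satisfies Eq.(\ref{unitary}). With $S=DAE$ as in Theorem~\ref{rz}, the formula $A^-\doteq E\Psi(S)D$ defines a permutation-consistent UC inverse on all matrices of that size and rank. Its loss at $A$ equals the loss of $\Psi(S)$ at $S$.
\end{lemma}

\begin{proof}
By Eq.(\ref{unitary}) and Lemma~\ref{components}(a), $\Psi(S)$ respects components. If also $S=D'AE'$, then $(D'D^{-1})S(E^{-1}E')=S$. The same lemma gives $E'\Psi(S)D'=E\Psi(S)D$, so $A^-$ is well defined. It is reflexive, and the statement about loss follows from Lemma~\ref{bauer}.

Any monomial transform of $A$ can be written as $A'=UD_+AE_+V$, with $U,V$ unitary monomial and $D_+,E_+$ positive diagonal. The positive diagonals $UDD_+^{-1}U^*$ and $V^*E_+^{-1}EV$ carry $A'$ to the balanced matrix $USV$. Therefore
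\begin{equation}
(A')^-=V^*E_+^{-1}EV\cdot V^*\Psi(S)U^*\cdot UDD_+^{-1}U^*=(E_+V)^{-1}A^-(UD_+)^{-1},
\end{equation}
which contains both unit consistency and permutation consistency.
\end{proof}

Combining this lemma with Theorem~\ref{psi} gives the following.

\begin{theorem}\label{fullrank}
On full-rank matrices, $\oinv A\doteq E\Psi(DAE)D$ is a permutation-consistent UC inverse with loss $1$.
\end{theorem}

For the matrices of Eq.(\ref{example}), $\beta(A,\oinv A)=1$ for every $k$.

\section{The Fully-General Well-Conditioned UC Inverse}\label{general}

When the rank is deficient, an inner inverse need not be reflexive, and the rank condition of Eq.(\ref{uc}) has a price. The upper bound on this price comes from the theorem of Kadec and Snobar~\cite{ks}: every $r$-dimensional subspace of a real or complex normed space is the range of a projection of norm at most $\sqrt r$.

\begin{lemma}\label{sqrt}
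Let $A$ have rank $r\ge1$, and let $\mu(A)$ be the infimum of $\beta(A,X)$ over the reflexive inverses that respect components. Then $\mu(A)\le\sqrt r\,\beta(A)$.
\end{lemma}

\begin{proof}
Both sides are invariant under diagonal scaling. Let $\lambda>\beta(A)$. By Lemmas~\ref{components}(b) and~\ref{bauer}, after rescaling there is an inner inverse $X$ that respects components and has $\norm A_\infty\norm X_\infty\le\lambda$. Apply the Kadec-Snobar theorem, in the maximum norm, to the range of each block of $A$. The direct sum $P$ of the resulting projections, taken to be zero on the zero rows of $A$, is a projection onto the range of $A$ with $\norm P_\infty\le\sqrt r$. The matrix $XP$ respects components and has rank at most $r$. Since $A(XP)A=AXA=A$, it is reflexive. Finally, $\beta(A,XP)\le\norm{XP}_\infty\norm A_\infty\le\sqrt r\,\lambda$.
\end{proof}

The main theorem can now be stated.

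\begin{theorem}\label{main}
For every $\epsilon>0$ there is an operator $A\mapsto\oinv A$ on all real or complex matrices which satisfies, for any nonsingular diagonal $D$ and $E$,
\begin{equation}\label{mainuc}
A\oinv AA=A,\qquad \oinv AA\oinv A=\oinv A,\qquad
\oinv{(DAE)}=E^{-1}\oinv AD^{-1},\qquad \rank\oinv A=\rank A .
\end{equation}
For an $m\times n$ matrix of rank $r\ge1$ it also satisfies
\begin{align}
\beta(A,\oinv A)&\le(1+\epsilon)\sqrt r\,\beta(A),\label{m1}\\
\beta(A,\oinv A)&\le(1+\epsilon)\,\beta(A,A^-)&&\text{for every UC inverse $A\mapsto A^-$},\label{m2}\\
\beta(A,\oinv A)&=\beta(A)&&\text{if $r=\min(m,n)$}.\label{m3}
\end{align}
On full-rank matrices it is permutation consistent.
\end{theorem}

\begin{proof}
Set $\oinv 0=0$, and use Theorem~\ref{fullrank} in full rank. The remaining matrices fall into classes under diagonal scaling. Each class has exactly one member $A_0$ whose entries on the lexicographically first spanning forest of its graph are all $1$. For each $A_0$ choose a reflexive inverse $X_0$ that respects components and has $\beta(A_0,X_0)\le(1+\epsilon)\mu(A_0)$, and define
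\begin{equation}\label{extend}
\oinv{(DA_0E)}\doteq E^{-1}X_0D^{-1}.
\end{equation}
By Lemma~\ref{components}(a) the right side depends only on the product $DA_0E$. This proves Eq.(\ref{mainuc}). Lemmas~\ref{bauer} and~\ref{sqrt} give Eq.(\ref{m1}). The value $A^-$ of any UC inverse is reflexive, and it respects components by Lemma~\ref{components}(a). Hence $\beta(A,A^-)\ge\mu(A)$, which gives Eq.(\ref{m2}).
\end{proof}

The order of Eq.(\ref{m1}) cannot be improved, even if unit consistency is abandoned. The proof uses the following lemma, which is established in Appendix~\ref{app}.

\begin{lemma}\label{rigid}
There is an absolute constant $c_0>0$ such that for all sufficiently large $s$ there is a real idempotent $\Pi$ of order $4s$ and rank $s$ with the following property. Every complex $Y$ with $\Pi Y\Pi=\Pi$ and $\rank Y\le s+1$ has $\norm Y_\Sigma\ge c_0s^{3/2}$.
\end{lemma}

\begin{theorem}\label{lower}
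There is an absolute constant $c>0$ such that for every $r\ge1$ some real matrix of rank $r$ has only reflexive inverses of loss at least $c\sqrt r$. This holds whether the inverses are real or complex.
\end{theorem}

\begin{proof}
Every loss is at least $1$, so it suffices to treat large $r$. Put $s=r-1$, take $\Pi$ from Lemma~\ref{rigid}, and let
\begin{equation}
A=\begin{bmatrix}1&\one^T\\\one&\one\one^T+\tau\Pi\end{bmatrix}
=L\diag(1,\tau\Pi)L^T,\qquad L=\begin{bmatrix}1&0\\\one&I\end{bmatrix}.
\end{equation}
Here $\tau\in(0,1]$ is small enough that all entries of $A$ lie in $[\frac12,\frac32]$. The rank of $A$ is $r$. Because $\rho(|X|\one\one^T)=\norm X_\Sigma$,
\begin{equation}
\tfrac12\norm X_\Sigma\le\beta(A,X)\le\tfrac32\norm X_\Sigma .
\end{equation}
Since $\Pi^2=\Pi$, the matrix $L^{-T}\diag(1,I/\tau)L^{-1}$ is an inner inverse. Its magnitudes sum to $1+16s/\tau$, so $\beta(A)\le51s/(2\tau)$.

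If $X$ is reflexive, then $Y=\tau X_{22}$ has rank at most $s+1$, and $\Pi Y\Pi=\Pi$ by Lemma~\ref{block}(b). Therefore $\beta(A,X)\ge c_0s^{3/2}/(2\tau)$, and the loss is at least $c_0\sqrt s/51$.
\end{proof}

\section{Permutation Consistency}\label{permsec}

Uhlmann's inverse is permutation consistent in every rank, whereas Theorem~\ref{main} asserts this only in full rank. The restriction is necessary except in ranks one and two.

\begin{lemma}\label{ranktwo}
Let $S$ have rank $2$, and let $\Gamma$ be the group of pairs $(U,V)$ of unitary monomial matrices with $USV^*=S$. Then $S$ has a reflexive inverse $X$ of loss at most $3$ such that $VXU^*=X$ for all $(U,V)\in\Gamma$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the set of $2\times2$ positive definite matrices over $\K$ with determinant $1$. It is a standard model of the hyperbolic plane or hyperbolic $3$-space, in which $\tr(MN^{-1})=2\cosh\dist(M,N)$. Inversion is an isometry, as is congruence by a matrix whose determinant has magnitude $1$. A geodesic segment consists of nonnegative linear combinations of its endpoints, as can be seen by reducing them to $I$ and $\diag(t,1/t)$.

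Factor $S=FG$, where $F$ has two orthonormal columns. For nonnegative diagonals $D$ and $E$ put
\begin{equation}\label{MN}
M=GE^2G^*,\qquad N=F^*D^2F,\qquad B=DSE .
\end{equation}
If $M,N\in\mathcal H$ then $B$ has rank $2$, and its squared nonzero singular values are the eigenvalues of $MN$. So $\sigma_1\sigma_2=1$ and
\begin{equation}\label{trace}
\tr(MN)=\sigma_1/\sigma_2+\sigma_2/\sigma_1=\norm B_F\norm{\pinv B}_F .
\end{equation}
Let $\mathcal Z$ be the set of pairs $(M,N)\in\mathcal H\times\mathcal H$ of the form (\ref{MN}) with $\tr(MN)\le3\beta(S)$. The possible values of $M$, and those of $N$, are the elements of $\mathcal H$ in a finitely generated cone. The distance $\dist(M,N^{-1})$ is convex along geodesics~\cite[II.2]{bh}. Hence $\mathcal Z$ is closed and geodesically convex.

Every inner inverse of $B$ has spectral norm at least $1/\sigma_2$. By Lemma~\ref{bauer} there are therefore positive $D,E$ with $\sigma_1/\sigma_2\le2\beta(S)$. Multiply them by scalars so that $M,N\in\mathcal H$. Then Eq.(\ref{trace}) and $\beta(S)\ge1$ show that $\mathcal Z$ is nonempty.

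For $(U,V)\in\Gamma$ the matrix $R=F^*UF$ is unitary, with $UF=FR$ and $GV=RG$. Replacing $(D,E)$ by $(UDU^*,VEV^*)$ replaces $(M,N)$ by $(RMR^*,RNR^*)$. Thus the compact group $\Gamma$ acts on $\mathcal Z$ by isometries. An isometric action with a bounded orbit on a complete CAT(0) space has a fixed point~\cite[II.2.8]{bh}, so some $(M,N)\in\mathcal Z$ is fixed. Averaging the corresponding $D^2$ and $E^2$ over $\Gamma$ leaves $M$ and $N$ unchanged. It may therefore be assumed that $UDU^*=D$ and $VEV^*=E$ throughout $\Gamma$.

Define $X=E\pinv BD=E^2G^*M^{-1}N^{-1}F^*D^2$. Then $GXF=I$ and $\rank X=2$, so $X$ is a reflexive inverse of $S$. It is fixed by $\Gamma$ because $B$, $D$ and $E$ are. Finally,
\begin{equation}
\beta(S,X)=\rho(|\pinv B||B|)\le\norm{\pinv B}_F\norm B_F\le3\beta(S).\qedhere
\end{equation}
\end{proof}

\begin{theorem}\label{perm}
Let $1\le r\le\min(m,n)$. The $m\times n$ matrices of rank $r$ over $\K$ admit a permutation-consistent UC inverse of bounded loss if and only if $r\le2$ or $r=\min(m,n)$. In those cases the loss can be kept at most $3$. In all other cases every permutation-consistent choice of inner inverse has unbounded loss.
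\end{theorem}

\begin{proof}
Full rank is covered by Theorem~\ref{fullrank}. A balanced matrix $S$ of rank one has entries of magnitude $1$ on some $p\times q$ submatrix and zeros elsewhere. Then $\pinv S=S^*/(pq)$ has $\beta(S,\pinv S)=1$, and Lemma~\ref{transfer} applies.

In rank two, choose one $S$ from each class of balanced matrices under unitary monomial transformations. Take $X$ from Lemma~\ref{ranktwo} and set $\Psi(USV)=V^*XU^*$. This is well defined because $X$ is fixed by $\Gamma$, and Lemma~\ref{transfer} applies again.

Now let $3\le r<\min(m,n)$. For $\tau>0$ consider the rank-three matrix
\begin{equation}
A_\tau=\begin{bmatrix}1&-1&0&0\\-1&1+\tau&-\tau&0\\0&-\tau&1+\tau&-1\\0&0&-1&1\end{bmatrix},
\end{equation}
and let $A$ be $\diag(A_\tau,I_{r-3})$ padded with zeros to size $m\times n$. Rows $1,2,3$ and columns $2,3,4$ of $A_\tau$ form a nonsingular triangular matrix, so $\beta(A)=1$ by Lemma~\ref{block}(a).

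Reversing the order of the first four rows and the first four columns fixes $A$. Let $X$ be the leading $4\times4$ block of a permutation-consistent inner inverse of $A$. Then $A_\tau XA_\tau=A_\tau$, $x_{22}=x_{33}$ and $x_{23}=x_{32}$. For $w=(1,1,0,0)^T$ one has $A_\tau w=\tau(e_2-e_3)$, and so
\begin{equation}
2(x_{22}-x_{23})=\tau^{-2}w^TA_\tau XA_\tau w=\tau^{-2}w^TA_\tau w=1/\tau .
\end{equation}
Since $|A_\tau|\ge I$, the loss is at least $\rho(|X|)\ge|x_{22}|+|x_{23}|\ge1/(2\tau)$, which is unbounded as $\tau\to0$.
\end{proof}

\section{Computational Cost}\label{cost}

In this section the inputs are real rational matrices and cost is measured in bit operations. The next theorem gives constructive alternatives to the operator of Theorem~\ref{main}; they are not claimed to be permutation consistent. Part (a) combines linear programming with root separation, as in~\cite{akian}. Part (b) uses submatrices of maximal volume, which Fampa and Lee~\cite{fampa} used to obtain the factor $r^2$ for the norm $\norm\cdot_\Sigma$.

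\begin{theorem}\label{alg}
(a) On full-rank rational matrices, a UC inverse of loss $1$ can be computed in polynomial time.

(b) Given a rational matrix of rank $r\ge1$, take the block inverse of the lexicographically first nonsingular $r\times r$ submatrix that minimizes $\beta(A_{\cI\cJ})$. This defines a UC inverse of loss at most $r^2$, computable in polynomial time for fixed $r$.
\end{theorem}

\begin{proof}
(a) By transposition, assume full column rank. Linear programming duality turns Eq.(\ref{phi}) into $\Phi(u)_j=\max\{z_j:|Az|\le|A|u\}$. Thus $\cU_\lambda$ is the projection of the polyhedron
\begin{equation}
u\ge0,\qquad |Az^{(j)}|\le|A|u,\qquad \lambda u_j\le z^{(j)}_j+1\qquad(j=1,\dots,n).
\end{equation}
By Lemma~\ref{resolvent}, maximizing $\one^Tu$ decides whether $\lambda>\beta(A)$ and, if so, returns $u_\lambda$.

Each minimum in Eq.(\ref{phi}) is attained at a basic solution, which is a row of a block inverse and can be found in polynomial time. So for rational $\lambda>\beta(A)$ one obtains a left inverse with basic rows and $\beta(A,X)<\lambda$. There are finitely many left inverses with basic rows, and hence one of them attains $\beta(A)$.

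The spectral radii $\beta(A,X)$ of these inverses are roots of integer polynomials of degree $n$ and polynomial bit size. Standard root bounds~\cite[Chapter 10]{bpr} supply a number $p$, polynomial in the input length, such that the radii are below $2^p$ and distinct ones differ by more than $2^{-p}$. Bisection finds $\lambda\in(\beta(A),\beta(A)+2^{-p}]$, and the resulting $X$ is then exactly optimal.

To obtain unit consistency, run this procedure on the rational representative $A_0$ from the proof of Theorem~\ref{main}. Then zero entries as in Lemma~\ref{components}(b) and apply Eq.(\ref{extend}).

(b) The choice of $\cI$ and $\cJ$ is unaffected by diagonal scaling, so the rule is a UC inverse. For fixed $r$ it requires polynomially many comparisons of algebraic numbers of degree at most $r$.

To bound the loss, let $\lambda>\beta(A)$ and rescale so that $\norm A_\infty\le1$ and some inner inverse has $\norm X_\infty\le\lambda$. Let the columns of $F$ be a basis of the range of $A$, and choose $r$ rows $\cI$ maximizing $|\det F_{\cI:}|$. By Cramer's rule, each column $w^{(k)}$ of $FF_{\cI:}^{-1}$ has $\norm{w^{(k)}}_\infty\le1$. Its restriction to $\cI$ is $e_k$.

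Write each nonzero column of $A_{\cI:}$ as $c_jb_j$, with $c_j>0$ and $\norm{b_j}_1=1$. Then $\sum c_j\le r$. Choose $r$ columns $\cJ$ so that $B=(b_j)_{j\in\cJ}$ maximizes $|\det B|$. Cramer's rule now gives $\norm{B^{-1}b_j}_\infty\le1$ for all $j$. Restricting $w^{(k)}=AXw^{(k)}$ to $\cI$ yields
\begin{equation}
B^{-1}e_k=\sum_jc_j\,(Xw^{(k)})_j\,B^{-1}b_j ,
\end{equation}
so every entry of $B^{-1}$ has magnitude at most $r\lambda$. Hence $\beta(A_{\cI\cJ})=\beta(B)\le r\lambda\,\rho(\one\one^T|B|)=r^2\lambda$. Let $\lambda\downarrow\beta(A)$ and apply Lemma~\ref{block}(a).
\end{proof}

\begin{theorem}\label{hard}
For each fixed positive integer $k$ it is NP-hard to distinguish rational $m\times n$ matrices with $\beta(A)=1$ from those with $\beta(A)>2^{(m+n)^k}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a rational inner inverse of loss at most $2^{(m+n)^k}$ on all nonzero rational matrices.
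\end{theorem}

\begin{proof}
Given a 3-CNF formula, form a block-diagonal matrix $T$ whose blocks consist of ones. Each variable $x$ contributes a $1\times2$ block with row $x$ and with columns labeled by its two literals. Each clause $C$ contributes a $3\times1$ block with column $C$ and rows $(C,\ell)$, one for each literal $\ell$ of $C$. Let $B$ have the same size as $T$, with ones in all positions $(x,C)$ and $((C,\ell),\neg\ell)$ and zeros elsewhere. Put
\begin{equation}
A=\begin{bmatrix}I&I\\B&B+\tau T\end{bmatrix},\qquad \tau=\tfrac13\,2^{-(m+n)^k},
\end{equation}
where $m\times n$ is the size of $A$.

Suppose the formula has a satisfying assignment. In $T$, select all variable rows, all clause columns, the columns of the true literals, and one row $(C,\ell)$ with $\ell$ true for each clause. With variables ordered before clauses, the selection is an identity matrix in $T$ and a strictly upper triangular matrix $N$ in $B$. Adjoin all of the first block row and first block column of $A$. By Lemma~\ref{block}(b), the resulting square submatrix has order $\rank A$.

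In this submatrix, the rows of the first block that correspond to unselected columns have a single nonzero entry. Move these rows and their columns to the end. What precedes them is $\left[\begin{smallmatrix}I&I\\N&N+\tau I\end{smallmatrix}\right]$, which becomes upper triangular, with nonzero diagonal, when its two halves are interleaved. So $\beta(A)=1$ by Lemma~\ref{block}(a).

Suppose instead that the formula is unsatisfiable, and let $X$ be any inner inverse. By Lemma~\ref{block}(b), $Y=\tau X_{22}$ satisfies $TYT=T$. The entries in each diagonal block of $Y$ therefore sum to $1$. For each variable $x$, declare true a literal $\ell_x$ with $|y_{\ell_x,x}|\ge\frac12$. Some clause $C$ is then false. It has a literal $\ell$ with $|y_{C,(C,\ell)}|\ge\frac13$, and $\neg\ell=\ell_x$ for some $x$. Consequently
\begin{equation}
(|Y|B)_{\ell_x,C}\ge\tfrac12,\qquad(|Y|B)_{C,\ell_x}\ge\tfrac13 .
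\end{equation}
The lower right block of $|X||A|$ is at least $|Y|B/\tau$. Hence $\beta(A)\ge1/(\sqrt6\,\tau)>2^{(m+n)^k}$.

The last assertion follows because the spectral radius of the rational matrix $|X||A|$ can be compared with a given integer in polynomial time.
\end{proof}

\section{Discussion}\label{disc}

For a real or complex model matrix of full rank, unit consistency costs nothing in conditioning as measured by $\beta$. The best left or right inverse can be selected in a way that depends neither on the units nor on the order of the variables.

For rank-deficient matrices, three design requirements have separate prices. Preserving rank costs a factor of order $\sqrt r$ in the worst case, and adding unit consistency does not change that order. Independence from the ordering of variables costs an unbounded factor once $r\ge3$. Polynomial running time in unrestricted rank also costs an unbounded factor, unless $\mathrm P=\mathrm{NP}$. The last two facts show that the unbounded loss of Uhlmann's inverse in deficient rank is not peculiar to his choice of scaling.

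In deficient rank Theorem~\ref{main} is an existence statement, and the explicit rule of Theorem~\ref{alg}(b) has the weaker guarantee $r^2$. No continuity in $A$ is claimed for any of the new inverses. The best constant in Theorem~\ref{lower}, and the least loss compatible with permutation consistency in rank two, remain open.

\appendices

\section{Proof of Lemma~\ref{rigid}}\label{app}

The proof tests random subspaces against a net of matrices, in the manner of Gluskin~\cite{gluskin}. Let $s\ge8$, $N=4s$, $k=\lfloor s/2\rfloor$ and $\ell=\lfloor s/8\rfloor$, so that $k\ell\ge s^2/64$. Fix an absolute constant $\eta\in(0,1/16]$ such that
\begin{equation}\label{eta}
8^{16}\,e^{4096}\,(8\eta^2)^{1/64}\le\tfrac12,
\end{equation}
and put $h=\eta/\sqrt s$. Let $\mathcal N$ be the set of $N\times N$ matrices $Z_0$ with entries in $h\mathbb Z$, with $\norm{Z_0}_\Sigma\le hN^2$, and with $k$th singular value $\sigma_k(Z_0)\ge\frac12$. Counting signs and magnitudes gives
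\begin{equation}\label{count}
|\mathcal N|\le2^{N^2}\binom{2N^2}{N^2}\le8^{16s^2}.
\end{equation}

Let $F\in\mathbb R^{N\times s}$ and $G\in\mathbb R^{s\times N}$ have independent standard normal entries. Fix $Z_0\in\mathcal N$ and $t>0$. Integrating over the $s$ rows of $G$ gives
\begin{equation}\label{laplace}
\mathbb E\exp\bigl(-t\norm{GZ_0F}_F^2\bigr)=\mathbb E\det\bigl(I+2tF^TZ_0^TZ_0F\bigr)^{-s/2}.
\end{equation}
Let the columns of $V$ be the first $k$ right singular vectors of $Z_0$. Then $Z_0^TZ_0-\frac14VV^T$ is positive semidefinite, and $W=V^TF$ is a $k\times s$ standard normal matrix. The determinant in Eq.(\ref{laplace}) is therefore at least $\det(I+\frac t2WW^T)$, which is at least both $1$ and $(t/2)^k\det(WW^T)$.

By Gram-Schmidt orthogonalization, $\det(WW^T)$ is a product of $k$ independent chi-squared variables, each with more than $s/2$ degrees of freedom. With $d>s/2$ degrees of freedom, the moment of order $-\ell$ is $\prod_{i=1}^\ell(d-2i)^{-1}\le(s/4)^{-\ell}$. Since $\ell\le s/2$, the expectation in Eq.(\ref{laplace}) is at most $(ts/8)^{-k\ell}$. Markov's inequality with $t=1/(\eta^2s)$ now yields
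\begin{equation}\label{smallball}
\Pr\bigl\{\norm{GZ_0F}_F\le64\eta s^{3/2}\bigr\}\le e^{4096s^2}(8\eta^2)^{s^2/64}.
\end{equation}
By Eqs.(\ref{eta}) and~(\ref{count}), the probability that this event occurs for some $Z_0\in\mathcal N$ is at most $2^{-s^2}$.

The spectral norm of an $N\times s$ standard normal matrix exceeds $\sqrt N+\sqrt s+x$ with probability at most $e^{-x^2/2}$~\cite[Theorem II.13]{ds}. Also, $GF$ is almost surely nonsingular. Since $2^{-s^2}+2e^{-s/2}<1$, one can fix $F$ and $G$ such that $GF$ is nonsingular and
\begin{equation}\label{good}
\norm F_2,\ \norm G_2\le4\sqrt s,\qquad\norm{GZ_0F}_F>64\eta s^{3/2}\quad\text{for all }Z_0\in\mathcal N .
\end{equation}
Set $\Pi=F(GF)^{-1}G$, an idempotent of rank $s$.

Suppose that $\Pi Y\Pi=\Pi$ and $\rank Y\le s+1$. Then $GYF=GF$, so $Z=I-\re Y$ satisfies $GZF=0$. The rank of $\re Y$ is at most $2s+2$. Hence $Z$ acts as the identity on a subspace of dimension at least $2s-2\ge s$, and $\sigma_s(Z)\ge1$.

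Assume for contradiction that $\norm Z_\Sigma\le hN^2$, and round the entries of $Z$ toward zero to obtain $Z_0$ with entries in $h\mathbb Z$. Then $\norm{Z_0}_\Sigma\le hN^2$ and $\norm{Z-Z_0}_F\le hN=4\eta\sqrt s$. The number $q$ of singular values of $Z-Z_0$ that exceed $\frac12$ is at most $64\eta^2s\le s/4$. Weyl's inequality gives
\begin{equation}
\sigma_k(Z_0)\ge\sigma_{k+q}(Z)-\sigma_{q+1}(Z-Z_0)\ge\tfrac12,
\end{equation}
so $Z_0\in\mathcal N$. But $\norm{GZ_0F}_F=\norm{G(Z_0-Z)F}_F\le16s\cdot4\eta\sqrt s$, contrary to Eq.(\ref{good}).

It follows that $\norm Y_\Sigma\ge\norm Z_\Sigma-N>16\eta s^{3/2}-4s$. This is at least $8\eta s^{3/2}$ for large $s$, so the lemma holds with $c_0=8\eta$.\hfill$\square$

\end{document}
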